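# A short proof of the oracle inequality and the central limit theorem for the fused graphical lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Bai, Li and Yang [14] proved an oracle inequality for the fused graphical lasso (FGL) and deduced a central limit theorem for its de-biased version. We give a short, self-contained proof of their inequality for any number of groups, with weaker hypotheses and smaller constants. The first-order condition and the formula for a difference of two inverses reduce the problem to one linear inequality for the Frobenius error. No second-order expansion of the log-determinant and no localization argument are needed. A second matrix identity then gives the central limit theorem, and removes the maximum degree from its sparsity condition.

## 1. Introduction

The edges of a Gaussian graphical model are the non-zero off-diagonal entries of its precision matrix. Yuan and Lin [13] and Friedman et al. [3] estimated this matrix by $l_1$-penalized likelihood, and Rothman et al. [9] found the Frobenius rate of the estimator. Janková and van de Geer [4, 5] corrected its bias and obtained confidence intervals for single entries.

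For several related populations, Danaher et al. [2] introduced the FGL. Consider $K\ge2$ independent samples. The $k$th consists of i.i.d. centered vectors $\mathbf x_1^{[k]},\dots,\mathbf x_n^{[k]}\in\mathbb R^p$ with covariance $\Sigma_0^{[k]}$ and precision matrix $\Theta_0^{[k]}=(\Sigma_0^{[k]})^{-1}$. Put $\widehat\Sigma^{[k]}=n^{-1}\sum_l\mathbf x_l^{[k]}(\mathbf x_l^{[k]})^T$. The FGL estimator $\{\widehat\Theta^{[k]}\}$ minimizes

$$\sum_{k}\big\{\operatorname{tr}(\widehat\Sigma^{[k]}\Theta^{[k]})-\log\det\Theta^{[k]}\big\}+\mathbf P(\Theta)\tag{1}$$

over symmetric positive-definite matrices, where $\lambda,\rho\ge0$ and

$$\mathbf P(\Theta)=\lambda\sum_k\|(\Theta^{[k]})^-\|_1+\rho J(\Theta),\qquad J(\Theta)=\sum_{k<k'}\|(\Theta^{[k]}-\Theta^{[k']})^-\|_1.\tag{2}$$

Here $A^-$ is the off-diagonal part of $A$ and $\|A\|_1=\sum_{i,j}|A_{ij}|$. Zhang et al. [14] bounded the error of this estimator in their Theorems 1 ($K=2$) and 3 ($K>2$). All their other theorems rest on this oracle inequality.

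The earlier proofs of such bounds known to us have two stages. They first bound the curvature of $-\log\det$ near the true matrix, and then show that the estimator lies in the region where this bound is useful. Rothman et al. [9] use a Taylor remainder involving Kronecker products, followed by an argument on a sphere. Zhang et al. [14] quote a local curvature lemma from [5], apply it to auxiliary shrunken estimators, and then return to the original ones. Rigollet and Hütter [8] exclude large errors by a separate contradiction. The closest arguments to ours are those of Loh and Wainwright [6] and Sun et al. [11], who also start from the first-order condition. Both bound the Hessian. The former then treat small and large errors separately, and the latter introduce an intermediate estimator.

In this paper both stages are replaced by the identity

$$\Sigma_0-\widehat\Theta^{-1}=\Sigma_0(\widehat\Theta-\Theta_0)\widehat\Theta^{-1},$$

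which holds however far $\widehat\Theta$ is from $\Theta_0$. The resulting lower bound is a Frobenius-norm form of the gradient inequality for self-concordant functions (Nesterov [7, Theorem 4.1.7]). Using such inequalities to locate a minimizer is standard in that theory; see Bach [1] for a related statistical use. For the log-determinant the bound takes two lines, so none of that theory is required. The lasso term is handled in the usual way, as in [9]. Our contribution is the shorter route and the sharper statements that it gives.

Section 2 states the results and compares them with those of [14]. The proofs are in the Appendix. The estimators are unchanged, so we refer to [14] for a numerical study.

## 2. Main results

Write $A^+=A-A^-$, $\|A\|_\infty=\max_{i,j}|A_{ij}|$ and $\langle A,A'\rangle=\operatorname{tr}(A^TA')$. The Frobenius norm is $\|A\|_F$, the spectral norm is $|||A|||_2$, and $|||A|||_1=\max_j\sum_i|A_{ij}|$.

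A matrix without a group superscript is the block-diagonal matrix formed from the $K$ groups. For example, $\Theta_0=\operatorname{diag}(\Theta_0^{[1]},\dots,\Theta_0^{[K]})$. Thus $\|\cdot\|_F^2$ and $\|\cdot\|_1$ are sums over the groups, while $\|\cdot\|_\infty$ and the two operator norms are maxima over the groups.

### 2.1. Oracle inequality

Let $S_k=\{(i,j):i\ne j,\ \Theta_{0ij}^{[k]}\ne0\}$ and $s=\sum_k|S_k|$.

**Condition 1 (Bounded eigenvalues).** For a constant $L\ge1$, all eigenvalues of $\Theta_0$ lie in $[1/L,L]$.

**Condition 2 (Sub-Gaussianity).** For a constant $\kappa$, we have $\mathbb E\exp\{(u^T\mathbf x_1^{[k]})^2/\kappa^2\}\le2$ for every $k$ and every unit vector $u$.

The results of this subsection are deterministic and do not use Condition 2.

**Theorem 1.** *Suppose that Condition 1 holds and that*

$$2\{(K-1)\rho+\lambda_0\}\le\lambda,\qquad B:=(4\lambda^2s+Kp\lambda_0^2)^{1/2}\le\frac1{2L}.$$

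*Then, on the set $\{\|\widehat\Sigma-\Sigma_0\|_\infty\le\lambda_0\}$,*

$$\frac1{L^2}\sum_k\|\widehat\Theta^{[k]}-\Theta_0^{[k]}\|_F^2+\lambda\sum_k\|(\widehat\Theta^{[k]}-\Theta_0^{[k]})^-\|_1\le4L^2B^2,\tag{3}$$

$$\sum_k|||\widehat\Theta^{[k]}-\Theta_0^{[k]}|||_1\le2L^2\lambda(16s+Kp).\tag{4}$$

**Corollary 1** (Theorems 1 and 3 of [14]). *Let $c=1/(8L^2)$. Suppose that Condition 1 holds and that*

$$2\Big\{\frac{K(K-1)}2\rho+\lambda_0\Big\}\le\lambda\le\frac c{8L},\qquad\frac{8\lambda^2s+2Kp\lambda_0^2}{c}\le\frac{\lambda_0}{2L}.$$

*Then, on the same set,*

$$c\sum_k\|\widehat\Theta^{[k]}-\Theta_0^{[k]}\|_F^2+\lambda\sum_k\|(\widehat\Theta^{[k]}-\Theta_0^{[k]})^-\|_1\le\frac{8\lambda^2s+2Kp\lambda_0^2}{c},\tag{5}$$

$$\sum_k|||\widehat\Theta^{[k]}-\Theta_0^{[k]}|||_1\le\frac{2K\lambda(8s+Kp/2)}{c}.\tag{6}$$

Indeed, $K-1\le K(K-1)/2$, and the hypotheses give $16L^2B^2\le\lambda_0/(2L)\le1$. So Theorem 1 applies. Moreover $c\le L^{-2}$, and the right sides of (5) and (6) are $4$ and $4K$ times those of (3) and (4).

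**Remark 1.** Condition 1 is the form used in the proofs of [14] and stated in [5]. Its displayed statement in [14] interchanges $L$ and $1/L$. This must be a misprint, because (5) would then fail. To see this, take $p=1$, $K=2$, standard normal data, $L=\lambda_0=0.1$, $\lambda=0.2$ and $\rho=0$. If both sample variances lie in $[0.9,0.95]$, the left side of (5) exceeds $0.06$, while the right side is $0.0032$.

The same proof covers the weighted FGL. Let $\widehat W=(\widehat\Sigma^+)^{1/2}$ and $W_0=(\Sigma_0^+)^{1/2}$, and define the correlation matrices $\widehat R=\widehat W^{-1}\widehat\Sigma\widehat W^{-1}$ and $R_0=W_0^{-1}\Sigma_0W_0^{-1}$. Let $\widehat\Theta_R$ minimize (1) with $\widehat R$ in place of $\widehat\Sigma$. It estimates $\Theta_{R0}=R_0^{-1}=W_0\Theta_0W_0$. The weighted FGL estimator of $\Theta_0$ is $\widehat\Theta_w=\widehat W^{-1}\widehat\Theta_R\widehat W^{-1}$.

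**Theorem 2.** *Suppose that $|||\Theta_{R0}|||_2\le L_R$, $\ 2\{(K-1)\rho+\lambda_0\}\le\lambda$ and $4L_R\lambda\sqrt s\le1$. Then, on the set $\{\|\widehat R-R_0\|_\infty\le\lambda_0\}$,*

$$L_R^{-2}\|\widehat\Theta_R-\Theta_{R0}\|_F^2+\lambda\|(\widehat\Theta_R-\Theta_{R0})^-\|_1\le16L_R^2\lambda^2s,$$

$$\sum_k|||\widehat\Theta_R^{[k]}-\Theta_{R0}^{[k]}|||_1\le(16+4\sqrt K)L_R^2\lambda s.$$

**Remark 2.** Condition 1 always allows $L_R=L^2$. The proofs of Theorems 2 and 4 in [14] tacitly take $L_R=L$, and in that case Theorem 2 implies their bounds for $\widehat\Theta_R$. Their bound for $\widehat\Theta_w$ cannot hold as printed, since for $s=0$ it says that $\widehat\Theta_w=\Theta_0$. Theorem 4 below gives the corrected rate, with $1+s$ in place of $s$.

### 2.2. Asymptotic property

From now on $K$ and $a_1,\dots,a_K$ are fixed, $n\to\infty$, and $p\ge2$ may depend on $n$. Put $\delta=\sqrt{\log p/n}$. The de-biased estimator is $\widehat\Theta_d=2\widehat\Theta-\widehat\Theta\widehat\Sigma\widehat\Theta$. Define its remainder $\Upsilon$ by

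$$\widehat\Theta_d-\Theta_0=\Xi+\Upsilon,\qquad\Xi=-\Theta_0(\widehat\Sigma-\Sigma_0)\Theta_0.\tag{7}$$

For an entry $(i,j)$, let

$$T_{ij}=\sum_ka_k\widehat\Theta_{dij}^{[k]},\qquad\theta_{ij}=\sum_ka_k\Theta_{0ij}^{[k]},\qquad\sigma_{ij}^2=\sum_ka_k^2\operatorname{Var}\big\{(\Theta_0^{[k]}\mathbf x_1^{[k]})_i(\Theta_0^{[k]}\mathbf x_1^{[k]})_j\big\}.$$

The two-sample test corresponds to $K=2$ and $(a_1,a_2)=(1,-1)$.

**Theorem 3.** *Suppose that Conditions 1 and 2 hold, $\lambda\asymp\delta$, $\rho=O(\delta)$, and $m:=p+s=o(\sqrt n/\log p)$. Unless $p$ is bounded, suppose also that*

$$\Pr(\|\widehat\Sigma-\Sigma_0\|_\infty\le\lambda/2)\to1.\tag{8}$$

*Then*

$$\Big\|\sum_ka_k\Upsilon^{[k]}\Big\|_\infty=O_p(m\delta^2)=o_p(1/\sqrt n).$$

*If $\sigma_{ij}^2\to\sigma^2$, then $\sqrt n(T_{ij}-\theta_{ij})\to_DN(0,\sigma^2)$. If $\liminf\sigma_{ij}>0$, then $\sqrt n(T_{ij}-\theta_{ij})/\sigma_{ij}\to_DN(0,1)$.*

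**Theorem 4.** *Theorem 3 remains true with $\widehat\Theta_w$ in place of $\widehat\Theta$, with $m:=1+s$, and with $\widehat R-R_0$ in place of $\widehat\Sigma-\Sigma_0$ in (8). In addition, $|||\widehat\Theta_w-\Theta_0|||_1=O_p((1+s)\delta)$.*

**Remark 3.** When $p\to\infty$, both versions of (8) hold as soon as $\lambda\ge C_0\delta$ for a constant $C_0=C_0(\kappa,L)$. This requirement is implicit in the notation $\lambda\asymp\delta$ of [14]. The proofs there apply the oracle inequality, which needs the stronger bound $\|\widehat\Sigma-\Sigma_0\|_\infty\le\lambda/2-\rho$, or its analogue for $\widehat R$. We make no claim for smaller $\lambda$ when $p$ is unbounded.

Let $d$ be the maximum degree of the $K$ graphs. The sparsity conditions in [14] require $(p+s)\sqrt d$, or $s\sqrt d$ in the weighted case, to be $o(\sqrt n/\log p)$. They are vacuous for empty graphs, where $s$ and $d$ must be read as $1$. With these conventions, Theorems 3 and 4 contain Theorems 5 and 6 and Corollaries 1 and 2 of [14], and show that the factor $\sqrt d$ is unnecessary.

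**Remark 4.** For Gaussian data, $\sigma_{ij}^2=\sum_ka_k^2\{\Theta_{0ii}^{[k]}\Theta_{0jj}^{[k]}+(\Theta_{0ij}^{[k]})^2\}\ge L^{-2}\sum_ka_k^2$. The plug-in variance estimator of [14] is then consistent, by (13) below.

## References

[1] Bach, F., 2010. Self-concordant analysis for logistic regression. Electronic Journal of Statistics 4, 384–414.

[2] Danaher, P., Wang, P., Witten, D. M., 2014. The joint graphical lasso for inverse covariance estimation across multiple classes. Journal of the Royal Statistical Society, Series B 76, 373–397.

[3] Friedman, J., Hastie, T., Tibshirani, R., 2008. Sparse inverse covariance estimation with the graphical lasso. Biostatistics 9, 432–441.

[4] Janková, J., van de Geer, S., 2015. Confidence intervals for high-dimensional inverse covariance estimation. Electronic Journal of Statistics 9, 1205–1229.

[5] Janková, J., van de Geer, S., 2018. Inference in high-dimensional graphical models. arXiv:1801.08512.

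[6] Loh, P.-L., Wainwright, M. J., 2015. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. Journal of Machine Learning Research 16, 559–616.

[7] Nesterov, Y., 2004. Introductory Lectures on Convex Optimization. Kluwer.

[8] Rigollet, P., Hütter, J.-C., 2023. High-Dimensional Statistics. arXiv:2310.19244.

[9] Rothman, A. J., Bickel, P. J., Levina, E., Zhu, J., 2008. Sparse permutation invariant covariance estimation. Electronic Journal of Statistics 2, 494–515.

[10] Schulz, G., 1933. Iterative Berechnung der reziproken Matrix. Zeitschrift für Angewandte Mathematik und Mechanik 13, 57–59.

[11] Sun, Q., Tan, K. M., Liu, H., Zhang, T., 2017. Graphical nonconvex optimization for optimal estimation in Gaussian graphical models. arXiv:1706.01158.

[12] Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

[13] Yuan, M., Lin, Y., 2007. Model selection and estimation in the Gaussian graphical model. Biometrika 94, 19–35.

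[14] Zhang, Q., Bai, Z., Li, L., Yang, H., 2023. Application of fused graphical lasso to statistical inference for multiple sparse precision matrices. arXiv:2303.01326.

## Appendix A. Proofs of the theorems

Throughout, put

$$\Delta=\widehat\Theta-\Theta_0,\qquad E=\widehat\Sigma-\Sigma_0,\qquad r=\|\Delta\|_F,\qquad y=\|\Delta^-\|_1,$$

$$G=-\langle E,\Delta\rangle+\mathbf P(\Theta_0)-\mathbf P(\widehat\Theta).$$

### A.1. Proof of Theorem 1

If $\lambda=0$, then $\rho=\lambda_0=0$ and $\widehat\Theta=\Theta_0$. So assume $\lambda>0$.

*Step 1: a lower bound for $G$.* For $0<t\le1$ the point $\widehat\Theta-t\Delta$ is feasible. By convexity, its penalty is at most $\mathbf P(\widehat\Theta)+t\{\mathbf P(\Theta_0)-\mathbf P(\widehat\Theta)\}$. The smooth part of (1) has gradient $\widehat\Sigma-\widehat\Theta^{-1}$ at the minimizer, so letting $t\downarrow0$ gives

$$\langle\widehat\Sigma-\widehat\Theta^{-1},\Delta\rangle\le\mathbf P(\Theta_0)-\mathbf P(\widehat\Theta).$$

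Since $\Sigma_0-\widehat\Theta^{-1}=\Sigma_0\Delta\widehat\Theta^{-1}$, it follows that

$$G\ge\langle\Sigma_0-\widehat\Theta^{-1},\Delta\rangle=\|\Sigma_0^{1/2}\Delta\widehat\Theta^{-1/2}\|_F^2\ge\frac{r^2}{L(L+r)}.\tag{9}$$

The last step uses $|||\Theta_0|||_2\le L$ and $|||\widehat\Theta|||_2\le L+r$.

*Step 2: an upper bound for $G$.* Let $\Delta_S$ be the restriction of $\Delta$ to the $s$ positions where $\Theta_0^-$ is non-zero. The triangle and Cauchy–Schwarz inequalities give

$$\begin{aligned}-\langle E,\Delta\rangle&\le\lambda_0y+\|E^+\|_F\|\Delta^+\|_F,\\ \|\Theta_0^-\|_1-\|\widehat\Theta^-\|_1&\le2\|\Delta_S\|_1-y\le2\sqrt s\,\|\Delta^-\|_F-y,\\ J(\Theta_0)-J(\widehat\Theta)&\le J(\Delta)\le(K-1)y.\end{aligned}$$

The last line holds because each group occurs in $K-1$ pairs. Add the three lines with weights $1,\lambda,\rho$. The coefficient of $y$ is at most $-\lambda/2$, and $\|E^+\|_F^2\le Kp\lambda_0^2$. By Cauchy–Schwarz, $2\lambda\sqrt s\,\|\Delta^-\|_F+\|E^+\|_F\|\Delta^+\|_F\le Br$. Hence

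$$G\le Br-\lambda y/2.\tag{10}$$

*Step 3: comparison.* By (9) and (10), $r\le BL(L+r)\le BL^2+r/2$. Therefore

$$r\le2L^2B\le L,\qquad\text{and then}\qquad\frac{r^2}{2L^2}+\frac{\lambda y}2\le Br\le2L^2B^2.\tag{11}$$

This is (3). For (4), put $q=4s+Kp/4$, so that $B^2\le\lambda^2q$ and $\sqrt K\le2\sqrt q$. Each column of $\Delta^{[k]}$ has $l_1$ norm at most $\|\Delta^{[k]}\|_F+\|(\Delta^{[k]})^-\|_1$. Thus

$$\sum_k|||\Delta^{[k]}|||_1\le\sqrt K\,r+y\le2L^2\lambda\sqrt{Kq}+4L^2\lambda q\le8L^2\lambda q,$$

which is (4). ∎

*Note on existence.* As in [14], the statements concern a minimizer of (1). One exists whenever $\lambda>0$ and $\widehat\Sigma$ has positive diagonal, by a standard argument. Choose $t\in(0,1]$ with $t\|\widehat\Sigma^-\|_\infty\le\lambda$. The matrix $H=(1-t)\widehat\Sigma+t\widehat\Sigma^+$ is positive definite, and (1) is at least $\langle H,\Theta\rangle-\log\det\Theta$, whose sublevel sets are compact. In Theorem 1, the diagonal entries of $\widehat\Sigma$ are at least $1/L-\lambda_0\ge1/(2L)$.

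### A.2. Proof of Theorem 2

Repeat A.1 with $(\widehat R,R_0,L_R)$ in place of $(\widehat\Sigma,\Sigma_0,L)$. Steps 1–3 use only the upper eigenvalue bound. The matrix $\Theta_{R0}$ has the same support as $\Theta_0$, and $\widehat R-R_0$ has zero diagonal. So (10) and (11) hold with $B=2\lambda\sqrt s$, which gives the first bound. The second follows from $\sqrt K\,r+y\le4L_R^2\lambda\sqrt{Ks}+16L_R^2\lambda s$ and $\sqrt s\le s$. ∎

### A.3. Proof of Theorem 3

The assumption on $m$ gives $\sqrt n\,m\delta^2\to0$ and $m\delta\to0$.

*Step 1: noise.* We use Bernstein's inequality in the following form [12, Section 2.8]. There is an absolute constant $c_1>0$ such that i.i.d. variables with $\mathbb E\exp(|Y_1|/b)\le2$ satisfy

$$\Pr\Big(\Big|n^{-1}\sum_lY_l-\mathbb EY_1\Big|>bt\Big)\le2e^{-c_1nt^2},\qquad0\le t\le1.$$

By Condition 2 and Cauchy–Schwarz, this applies with $b=\kappa^2$ to $Y_l=(u^T\mathbf x_l^{[k]})(v^T\mathbf x_l^{[k]})$ for unit vectors $u,v$. As in [5, Lemma 1], we take a union bound. Let $u$ run over the coordinate vectors, and $v$ over the coordinate vectors and the normalized columns of $\Theta_0^{[k]}$. For fixed $M$ and large $n$, this gives

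$$\Pr\big(\|E\|_\infty>\kappa^2M\delta\ \text{ or }\ \|E\Theta_0\|_\infty>L\kappa^2M\delta\big)\le4Kp^{2-c_1M^2}.\tag{12}$$

Both norms are therefore $O_p(\delta)$. Taking $c_1M^2=3$ also proves the sufficient condition for (8) stated in Remark 3.

*Step 2: estimation error.* We claim that

$$|||\Delta|||_2=O_p(\sqrt m\,\delta),\qquad|||\Delta|||_1=O_p(m\delta).\tag{13}$$

Under the tuning constraint of Theorem 1, this is immediate from that theorem. In general, (9) always holds, so it suffices to prove (10) with some $B=O_p(\sqrt m\,\delta)$. Then (11) holds with probability tending to one, and (13) follows from $|||\Delta|||_2\le r$ and $|||\Delta|||_1\le r+y$.

Suppose first that (8) holds. Let $A_U$ keep, in every block of $A$, only the positions in $U=\bigcup_kS_k$. Then $J(\Theta_0)=J((\Theta_0)_U)$ and $J(\widehat\Theta)\ge J(\widehat\Theta_U)$, so

$$J(\Theta_0)-J(\widehat\Theta)\le J(\Delta_U)\le(K-1)\sqrt{Ks}\,r.$$

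Use this as the third line in Step 2 of A.1, with $\lambda_0=\lambda/2$. On the event in (8), we obtain (10) with

$$B=(4\lambda^2s+\|E^+\|_F^2)^{1/2}+(K-1)\sqrt{Ks}\,\rho=O_p(\sqrt m\,\delta).$$

If instead $p$ is bounded, then directly $G+\lambda y/2\le(\|E\|_\infty+2\lambda+K\rho)\|\Delta\|_1=O_p(\delta)\,r$. This proves (13).

*Step 3: remainder.* Multiplying out gives $2\widehat\Theta-\widehat\Theta\Sigma_0\widehat\Theta-\Theta_0=-\Delta\Sigma_0\Delta$, the classical error formula for the Newton–Schulz iteration [10]. Hence $\widehat\Theta_d-\Theta_0=-\Delta\Sigma_0\Delta-\widehat\Theta E\widehat\Theta$, and (7) yields

$$\Upsilon=-\Delta\Sigma_0\Delta-\Delta E\Theta_0-\Theta_0E\Delta-\Delta E\Delta.$$

By (12), (13) and $m\delta\to0$,

$$\|\Upsilon\|_\infty\le L|||\Delta|||_2^2+2|||\Delta|||_1\|E\Theta_0\|_\infty+|||\Delta|||_1^2\|E\|_\infty=O_p(m\delta^2+m^2\delta^3)=O_p(m\delta^2).$$

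*Step 4: limit law.* It follows that $\sqrt n(T_{ij}-\theta_{ij})=n^{-1/2}\sum_{l=1}^n\zeta_l+o_p(1)$, where

$$\zeta_l=-\sum_ka_k\big\{(\Theta_0^{[k]}\mathbf x_l^{[k]})_i(\Theta_0^{[k]}\mathbf x_l^{[k]})_j-\Theta_{0ij}^{[k]}\big\}.$$

For each $n$, these variables are i.i.d. and centered, with variance $\sigma_{ij}^2$. Conditions 1 and 2 bound their third absolute moments uniformly in $n$. If $\liminf\sigma_{ij}>0$, the Lyapunov ratio $\mathbb E|\zeta_1|^3/(\sigma_{ij}^3\sqrt n)$ tends to zero, and both limits follow from Lyapunov's theorem. If $\sigma_{ij}\to0$, the normalized sum tends to zero in probability by Chebyshev's inequality. ∎

### A.4. Proof of Theorem 4

We rescale as in [9]. Put $D=W_0\widehat W^{-1}$. When $\|E\|_\infty\le1/(2L)$, the entries of $\widehat\Sigma$ are bounded and its diagonal is bounded away from zero. The mean value theorem then gives

$$\|\widehat R-R_0\|_\infty+\|D-I\|_\infty\le C_L\|E\|_\infty,$$

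with $C_L$ depending only on $L$. By (12), both terms on the left are $O_p(\delta)$. The sufficient condition in Remark 3 follows for $\widehat R$ as well.

Apply Step 2 of A.3 to $(\widehat R,R_0,L^2)$. The diagonal noise vanishes, so $\Delta_R=\widehat\Theta_R-\Theta_{R0}$ satisfies (13) with $m=1+s$. Now

$$\widehat\Theta_w-\Theta_0=\widehat W^{-1}\Delta_R\widehat W^{-1}+(D-I)\Theta_0D+\Theta_0(D-I).$$

The matrices $\widehat W^{-1}$ and $D$ are diagonal, with largest entry $O_p(1)$. Also $|||\Theta_0|||_2\le L$ and $|||\Theta_0|||_1\le L(1+s)$. So $\widehat\Theta_w-\Theta_0$ satisfies (13) too. Steps 3 and 4 of A.3 use only (13) and the symmetry of the estimator, and they therefore apply to $\widehat\Theta_w$ unchanged. ∎
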